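# Sharp Exponents for the Worst-Case Optimal Transfer Time in a Class of Nonholonomic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite horizon control problem can be approximated by an optimal transfer, with free final time, into a terminal set $\{\phi\le M\}$. This paper asks how long that transfer can take as $M\to0$, in the worst case over initial states of bounded optimal cost. We treat discrete-time nonholonomic systems that, near the origin, consist of a controllable linear system driving nonlinear integrators. The costs have positive definite Hessians at the origin, and that of the running cost does not couple the two parts. For every degree of nonholonomy $r$ and every $\varepsilon>0$, the optimal time is $O(M^{-1/3-\varepsilon})$. Examples show that the exponent $1/3$ is sharp for each $r\ge4$. For the Euler-discretized unicycle and car-like robot, with diagonal weights and a short enough time step, the worst-case time is $M^{-1/6+o(1)}$. In contrast, increasing a fixed horizon until its solution enters the terminal set requires a worst-case horizon of order $M^{-(1-1/r)}$.

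**Keywords:** Nonholonomic systems, free final time, infinite horizon optimal control

## I. Introduction

Mohamed, Abhijeet, Sharma, Goyal and Chakravorty [1] approximate an infinite horizon problem by the cheapest transfer into a sublevel set $\Omega_M$ of a terminal cost, with the final time left free. They compute this time by a *sweep*: fixed horizon problems are solved for increasing horizons until a solution ends in $\Omega_M$. Their construction extends [2] to nonholonomic systems. Its accuracy improves as $M\to0$, while its computational size is set by the transfer time. It is therefore natural to ask how fast that time grows.

When the linearization is controllable, one expects logarithmic growth, in line with exponential turnpike theory [3]. Polynomial turnpike estimates are known for systems with monotone coordinates [4] and for some infinite-dimensional oscillators [5], but the horizon is prescribed there. Optimal horizons can be sought numerically [6], and motion planning complexity measures the effort of tracking an infeasible curve [7]. These works do not determine the duration that a nonholonomic optimal transfer chooses for itself.

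The closest results come from model predictive control. With quadratic costs and a fixed horizon, a nonholonomic vehicle may prefer to rest near its target [8], [9]. The established remedy is to change the cost [10], [11]. If the quadratic cost is kept, the value function comparisons used for practical stability [12, Ch. 6] bound the transfer time by $O(M^{-(1-1/r)})$, where $r$ is the degree of nonholonomy. We know of no better bound in the literature.

The main contribution of this paper is to show, for the class in Section II, that this exponent is exact for the sweep but too large for the optimal transfer. The worst-case times are as follows.

| System | Optimal transfer | Sweep |
|---|---|---|
| Any system satisfying A1–A3 | at most $M^{-1/3-o(1)}$ | $\Theta(M^{-(1-1/r)})$ |
| Unicycle, diagonal weights, condition (8) | $M^{-1/6+o(1)}$ | $\Theta(M^{-1/2})$ |
| Car of [1], diagonal weights, condition (8) | $M^{-1/6+o(1)}$ | $\Theta(M^{-2/3})$ |
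| Power form, unit weights, $r\ge4$ | $M^{-1/3+o(1)}$ | $\Theta(M^{-(1-1/r)})$ |

The upper bounds hold for all minimizers, without normality or uniqueness assumptions. In particular, the two times differ, contrary to [1, Lemma 2]. Section II formulates the problem. Sections III and IV treat the sweep and the optimal transfer, respectively, and Section V proves the lower bounds for the examples.

## II. Problem Formulation

Let $x_{k+1}=f(x_k,u_k)$, where $f$ is continuous, $x_k\in\mathbb R^n$, and $u_k$ ranges over a closed neighborhood of $0\in\mathbb R^p$. Put $\Omega_M=\{x:\phi(x)\le M\}$. The two problems of [1] are

$$\min_{\{u_k\}}\ \sum_{k=0}^{T-1}c(x_k,u_k)+\phi(x_T),\tag{FH-OCP}$$

$$\min_{\{u_k\},\,T}\ \sum_{k=0}^{T-1}c(x_k,u_k)\quad\text{subject to }x_T\in\Omega_M.\tag{AC-OCP}$$

We have dropped the term $\max(\phi(x_T),M)$ from AC-OCP because it is constant on $\Omega_M$. Solutions of AC-OCP are stopped on first entering $\Omega_M$.

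**Assumption 1 (A1).** Near the origin, a smooth invertible change of state $x\mapsto(y,z)$ and of input $u\mapsto w(x,u)$, fixing the origin, gives

$$y_{k+1}=Ay_k+Bw_k,\qquad z^{(j)}_{k+1}=z^{(j)}_k+g_j(\xi_k),\quad j=2,\dots,r.\tag{1}$$

Here $\xi=(y,w)$ and $z=(z^{(2)},\dots,z^{(r)})$, with $r\ge2$ and $\dim z^{(r)}\ge1$. The pair $(A,B)$ is controllable. Each $g_j$ is smooth, is $O(|\xi|^j)$, and vanishes whenever $Ay+Bw=y$.

A *base path* of length $L$ is a solution $\xi_0,\dots,\xi_{L-1}$ of the linear part of (1). Its endpoints are $y_0$ and $y_L$, and it is a *loop* if both vanish. Write $G[\xi]=\sum_kG(\xi_k)$ and $g=(g_2,\dots,g_r)$. The *displacement* of the path is $g[\xi]$, and its *energy* is $\sum_k|\xi_k|^2$. Let $\|\zeta\|=\max_j|\zeta^{(j)}|^{1/j}$.

**Assumption 2 (A2).** There are $n_0$ and $C$ such that every small $\zeta$ is the displacement of a loop of length at most $n_0$ with $|\xi_k|\le C\|\zeta\|$.

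This is a discrete form of the ball-box property of nonholonomic systems [13].

**Assumption 3 (A3).** The costs $c$ and $\phi$ are continuous and nonnegative, have compact sublevel sets, and vanish exactly at the origin. They are smooth near the origin, with positive definite Hessians there, and $\partial_\xi\partial_zc(0)=0$.

Fix a neighborhood $\Omega^0$ of the origin on which the infinite horizon optimal cost is bounded. From $\Omega^0$, the optimal costs of both problems are bounded uniformly in $T$ and $M$. Both have minimizers, by compactness and because each step outside $\Omega_M$ costs at least $M/C$. Define:

- $T^*(M)$, the largest final time of a solution of AC-OCP starting in $\Omega^0$;
- $T^{\rm sw}(M)$, the supremum over $x_0\in\Omega^0$ of the first $T$ at which a solution of FH-OCP ends in $\Omega_M$.

Throughout, $M$ is small. The constant $C$ may change from line to line. It, and the thresholds meant by "small" and "large", depend only on the problem data and on fixed exponents. Every trajectory of small cost lies where (1) holds.

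We shall use two consequences of the assumptions. First, with $c_b(\xi)=c(\xi,0)$ and $c_f(z)=c(0,z)$,

$$c=c_b(\xi)+c_f(z)+O(|\xi||z|^2+|\xi|^2|z|),\qquad|\partial_zc|\le C(|z|+|\xi|^2).\tag{2}$$

Second, any $y,y'$ are joined by a base path of length $n$, or $n+1$ if desired, with $|\xi_k|\le C(|y|+|y'|)$. We call it a *connection*. Two connections and a loop from A2 steer any small $(y,z)$ to any small $(y',z')$ in at most $n_1=2n+n_0$ steps, at cost at most

$$C\big(|y|^2+|y'|^2+|z|^2+\|z-z'\|^2\big).\tag{3}$$

## III. The Horizon Found by the Sweep

**Theorem 1.** Under A1–A3, $C^{-1}M^{-(1-1/r)}\le T^{\rm sw}(M)\le CM^{-(1-1/r)}$.

*Proof.* Take a solution of FH-OCP with $T$ large. Let $c_k$ be its stage cost and $V_k$ its remaining cost, including $\phi(x_T)$.

For $k\le T-n_1$ we have $V_k\le Cc_k^{1/r}$. If $c_k$ is small, this follows by steering to the origin with (3). Otherwise it follows from $V_0\le C$. Hence $V_{k+1}\le V_k-V_k^r/C$, which gives $V_k\le Ck^{-1/(r-1)}$.

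Now choose $k\le T-n_1$ minimizing $c_k$. Then
$$c_k\le CV_{\lfloor T/2\rfloor}/T\le CT^{-r/(r-1)}.$$
From $x_k$, connect $y$ to zero and rest at $\hat z=z_k+O(|y_k|^2)$. By (2) and $c_b\ge|\xi|^2/C$, we have $c_f(\hat z)\le c_k+Cc_k^2$. Therefore
$$(T-n_1-k)c_k+\phi(x_T)\le V_k\le Cc_k+(T-k)(c_k+Cc_k^2).$$
Since $Tc_k\le C$, this gives $\phi(x_T)\le CT^{-r/(r-1)}$ and proves the upper bound.

For the lower bound, start at $(0,z_0)$ with $|z_0|=|z_0^{(r)}|=K\sqrt M$, where $K$ is a large constant. A trajectory of small cost and energy $E$ that reaches $\Omega_M$ satisfies $\sqrt M\le|g_r[\xi]|\le CE^{r/2}$. Reaching $\Omega_M$ thus costs at least $M^{1/r}/C$. Resting costs at most $C(T+1)M$. An optimal solution can therefore end in $\Omega_M$ only if $T+1\ge M^{1/r-1}/C$. ∎

The lower bound is a quantitative version of the resting phenomenon in [8], [9].

## IV. The Optimal Transfer Time

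### A. Shortening a Base Path

We first show that a long maneuver can be performed faster at little extra cost. Let $\xi$ be a base path of large length $L$ and energy at most $F$, where $F>0$ is small. A *$\rho$-shortening* of $\xi$ is a base path $\xi'$ with the same endpoints, length at most $24L/25$ and energy at most $CF$, such that
$$g[\xi']=g[\xi],\qquad c_b[\xi']\le c_b[\xi]+C\rho.$$

We use the Shapley–Folkman lemma [14]: for finite sets $S_i\subset\mathbb R^D$, every point of $\sum_i\operatorname{conv}S_i$ is a sum of points $s_i\in\operatorname{conv}S_i$, with $s_i\in S_i$ for all but at most $D$ indices.

**Lemma 1.** Under A1–A3, a $\rho$-shortening exists with $\rho=F/\sqrt L$.

*Proof.* Let $\ell=\lfloor\sqrt L\rfloor$ and take $\lfloor L/(3\ell)\rfloor$ disjoint blocks of length $3\ell$. The half with least energy have energy at most $e=CF/\sqrt L$ each. In each of these blocks, choose a time in the first third and a time in the last third at which $|\xi_k|^2\le e/\ell$. Call the path between them a *window*. There are between $L/(7\ell)$ and $\ell$ windows.

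Close a window with a connection to obtain a periodic base path $\eta$ of even period $P$. Its mean $\bar\eta$ is a constant base path, so $g(\bar\eta)=0$ by A1. Choose $s,t$ independently and uniformly modulo $P$. Replace the window by the base path
$$\tilde\eta_k=\eta_{k+s}+\eta_{k+t}-\bar\eta,\qquad0\le k<P/2,$$
joined to the original endpoints by connections. Every outcome has energy at most $Ce$ and saves at least $\ell/3$ steps.

Let $G$ be smooth and $O(|\xi|^j)$, with $j\ge2$. The vectors $U=\eta_{k+s}-\bar\eta$ and $V=\eta_{k+t}-\bar\eta$ are independent and centered. They are bounded by $C\sqrt e$ and have second moments at most $Ce/\ell$. Taylor's formula in each variable gives

$$\begin{aligned}&\mathbb E\big[G(\bar\eta+U+V)-G(\bar\eta+U)-G(\bar\eta+V)+G(\bar\eta)\big]\\&\quad=\mathbb E\int_0^1\!\!\int_0^1(1-a)(1-b)\,D^4G(\bar\eta+aU+bV)[U,U,V,V]\,da\,db,\end{aligned}\tag{4}$$

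because all other terms are linear in $U$ or in $V$. At these points $|D^4G|\le Ce^{(j-4)/2}$, so (4) is $O(e^{j/2}/\ell^2)$.

The connections contribute $O(e^{j/2}/\ell)$ in expectation, since $\mathbb E|\tilde\eta_k|^j\le Ce^{j/2}/\ell$. Summing over $k$ yields
$$\mathbb E\,G[\text{replacement}]=G[\text{window}]-\tfrac P2G(\bar\eta)+O(e^{j/2}/\ell).$$
For $G=g_j$ the middle term is zero, and for $G=c_b$ it is nonpositive.

Sum over the windows and apply Shapley–Folkman to the possible values of $(c_b[\cdot],g[\cdot])$. Give the boundedly many exceptional windows arbitrary outcomes. Every outcome has $|G[\cdot]|\le Ce^{j/2}$. The resulting path therefore changes $g_j[\xi]$ by $O(e^{j/2})$ and increases $c_b[\xi]$ by at most $Ce$.

The displacement error $\zeta$ has $\|\zeta\|^2\le Ce$. Correct it at one window endpoint with two connections and a loop from A2. This takes at most $n_1$ steps and energy $Ce$. The net saving is at least $L/21-n_1\ge L/25$ steps. ∎

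The idea is to run two shifted copies of the maneuver simultaneously. Second and third centered moments add under independent superposition, so the first discrepancy has order four.

Say that the system has *low degree* if $r=2$, or if $r=3$ and $g_3$ is a homogeneous cubic polynomial. Such systems admit a much cheaper shortening. The proof combines the IMS localization identity [15] with an outlier removal argument in the manner of [16]. Both steps are derived below.

**Lemma 2.** Under A1–A3, for a system of low degree, a $\rho$-shortening exists with $\rho=FL^{-2}\log^{27}L+F^2$.

*Proof.* By the Brunovský form [17], base paths are parametrized by unconstrained sequences $\psi$. Here $\xi_k$ is a fixed linear function of $\psi_k,\dots,\psi_{k+n}$, and $\psi_k$ is a linear function of $\xi_k$.

Expand the map $(|\xi|^2,c_b,g)$, with values in $\mathbb R^D$, to third order. Let $Q(\psi)$ and $R(\psi)$ be the sums along the path of its quadratic and cubic parts. We will preserve $R$ exactly and $Q$ approximately.

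*1) Localization.* Put
$$N=\lceil\log^9L\rceil,\qquad\ell=\lfloor L/(N+1)\rfloor,\qquad d=F/\ell^2.$$
Fix a smooth $\varphi\ge0$ supported in $[-3/4,3/4]$ with $\sum_{i\in\mathbb Z}\varphi(t-i)^2=1$. For $J\subset\mathbb Z$, set
$$\varphi_i(k)=\varphi(k/\ell-i),\qquad\chi_J=\Big(\sum_{i\in J}\varphi_i^2\Big)^{1/2},\qquad q_i=Q(\varphi_i\psi).$$
These cutoffs have Lipschitz constant at most $C/\ell$, and the $\varphi_i$ have bounded overlap. The identity $2\chi(k)\chi(k')=\chi(k)^2+\chi(k')^2-(\chi(k)-\chi(k'))^2$ therefore gives, uniformly in $J$,

$$Q(\chi_J\psi)=\sum_{i\in J}q_i+O(d).\tag{5}$$

*2) Choosing what to remove.* For a finite set $I$, let $\Sigma_I=d^2\,\mathrm{Id}+\sum_{i\in I}q_iq_i^{\mathsf T}$. Start with $I_0=\{1,\dots,N\}$. Call $i\in I_\nu$ *heavy* if $q_i^{\mathsf T}\Sigma_{I_\nu}^{-1}q_i>N^{-3/4}$. These numbers sum to at most $D$, so at most $DN^{3/4}$ indices are heavy. Let $I_{\nu+1}$ consist of those $i$ for which $i-1,i,i+1$ are all non-heavy members of $I_\nu$.

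The matrices $\Sigma_{I_\nu}$ decrease, and their determinants lie between $d^{2D}$ and $(CF)^{2D}$. Hence some $\nu\le C\log L$ satisfies $\det\Sigma_{I_{\nu+1}}\ge\frac12\det\Sigma_{I_\nu}$. All relative eigenvalues are at most one, so $\Sigma_{I_{\nu+1}}\succeq\frac12\Sigma_{I_\nu}$.

Take $I=I_{\nu+1}$. Each discarded index is within distance $\nu+1$ of a heavy index or of $\{0,N+1\}$. Thus $N-|I|\le CN^{3/4}\log^2L=o(N)$.

Every $l$ within distance one of $I$ has $q_l^{\mathsf T}\Sigma_I^{-1}q_l\le2N^{-3/4}$. Expanding $q_l=\Sigma_I\Sigma_I^{-1}q_l$ and using Cauchy–Schwarz gives

$$q_l=\sum_{i\in I}b_{li}q_i+O(d),\qquad|b_{li}|\le2N^{-3/4}.\tag{6}$$

Retain the path $\psi^0=\chi_{\mathbb Z\setminus I}\psi$, which has the original endpoints. After its steps with $\xi_k=0$ are deleted, it has length $o(L)$ and passes through $y=0$. By (5), it lacks the quadratic amount $\sum_{i\in I}q_i+O(d)$.

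*3) Restoring the cubic sums.* Remove the indices of $I$ from $\mathbb Z$ one at a time. Since $\ell/4>n$, removing $i$ from a set $J$ decreases $R$ by exactly
$$R(\chi_{J'}\psi)-R(\chi_{J'\setminus\{i\}}\psi),\qquad J'=J\cap\{i-1,i,i+1\}.$$
After deletion of zero steps, both sequences here define loops of length at most $4\ell$. So $R(\psi)-R(\psi^0)$ is a signed sum of the cubic sums of at most $2N$ such loops. Carathéodory's theorem gives
$$R(\psi)-R(\psi^0)=\sum_{a=1}^{D+1}t_a^3R(\chi_{J_a}\psi),\qquad|t_a|^3\le2N.$$
The loops $t_a\chi_{J_a}\psi$ thus restore $R$ exactly. By (5) and (6), their quadratic sums total
$$\sum_{i\in I}b_iq_i+O(Nd),\qquad|b_i|\le CN^{2/3-3/4}<1.$$

*4) Restoring the quadratic sums.* Up to $O(Nd)$, the amount still missing is the positive combination $\sum_{i\in I}(1-b_i)q_i$. By the conic Carathéodory theorem, it equals $\sum_{a=1}^D2s_a^2q_{i_a}$ for some real $s_a$ and $i_a\in I$. The pairs of loops $\pm s_a\varphi_{i_a}\psi$ supply this amount and contribute nothing to $R$.

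Insert all $3D+1$ loops into the retained path at a point where $y=0$. The result has length $o(L)$, preserves $R$, and changes $Q$ by $O(Nd)$. Energy is a component of $Q$, so the new energy is at most $CF$.

The Taylor remainders are therefore $O(F^2)$, and the errors in $c_b$ and $g_2$ are $O(Nd+F^2)=O(\rho)$. There is no error in $g_3$. One further loop from A2 corrects $g_2$ at cost $O(\rho)$. ∎

### B. Bounding the Transfer Time

Fix $\kappa=3/2$, or any $\kappa\in[3/2,3)$ if the system has low degree. Lemmas 1 and 2 provide shortenings with $\rho=FL^{1-\kappa}+F^2$.

An *optimal arc* is a trajectory of least running cost among all trajectories, of any length, with the same initial and final states. Every part of a solution of AC-OCP is an optimal arc.

**Lemma 3.** On an optimal arc of large length $L$ and cost at most a small $F$,
$$|z_k|+|y_k|^2\le C(F+L^{-\kappa}).$$

*Proof.* The energy is at most $CF$. Hence $|y_k|^2\le CF$ and $|z_k-z_0|\le CF$, both on the arc and on its shortening. It remains to bound $\sigma=|z_0|$ when $\sigma\ge KF$, for a large constant $K$.

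By (2), the arc costs
$$c_b[\xi]+Lc_f(z_0)+O(L\sigma F+\sigma^2\sqrt{LF}).$$
The same formula holds for the shortening, with its own path and length. Both reach the same state, so optimality gives
$$Lc_f(z_0)/25\le C\rho+CL\sigma^2(K^{-1}+L^{-1/2}).$$
For large $K$ and $L$, it follows that $L\sigma^2\le C\rho\le C\sigma L^{1-\kappa}+C\sigma^2$. Thus $\sigma\le CL^{-\kappa}$. ∎

Next we show that a long optimal arc of appreciable cost contains a much cheaper arc of almost the same length. Fix $0<\gamma\le1/10$ and put $\kappa'=\kappa-(\kappa+1)\gamma$.

**Lemma 4.** An optimal arc of large length $L$ and small cost $F\ge L^{-\kappa'}$ contains an arc of length at least $L/\log^3L$ and cost at most $FL^{-\gamma/2}$.

*Proof.* Set
$$N=\lceil\log^2L\rceil,\qquad L'=\lceil(L/F)^{1/(\kappa+1)}\rceil,\qquad\sigma=N(F/L)^{\kappa/(\kappa+1)}.$$
Then $L^{1/4}\le L'\le2L^{1-\gamma}$. Since $F\ge L^{-\kappa'}$ and $\kappa/(\kappa+1)\ge3/5$,

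$$\sigma+\sigma\sqrt{LF}+L\sigma^2\le3N^2FL^{-\gamma}.\tag{7}$$

Divide the arc into $2N+1$ nearly equal blocks. Each contains an arc of length $L'$ and cost at most $CNFL'/L\le C\sigma$. Applying Lemma 3 in alternate blocks gives times $t_0<\dots<t_N$ at which $|z|+|y|^2\le C\sigma$. Each gap between these times has length at least $L/\log^3L$.

Suppose that every gap costs more than $FL^{-\gamma/2}$. The $N$ costs then occupy $O(\log L)$ dyadic ranges. For any fixed $K$ and large $L$, some $K$ gaps have costs in one range $[e,2e]$ with $e\ge FL^{-\gamma/2}$. The quantities in (7) are $o(e)$.

Replace these $K$ gaps by connections and keep the rest of the base path. This removes cost at least $Ke$, and the connections cost $o(e)$. Each gap and each connection has displacement $O(\sigma)$, so the retained states move by $O(K\sigma)$. By (2), their cost changes by at most
$$CK^2(\sigma\sqrt{LF}+L\sigma^2+\sigma)=o(e).$$

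At the point corresponding to $t_N$, the accumulated displacement error satisfies
$$|\zeta^{(2)}|\le CK\sigma,\qquad|\zeta^{(j)}|\le CKe^{j/2}\quad(j\ge3).$$
By (3), we can rejoin the original arc there at cost $CK^{2/3}e+o(e)$. Optimality requires $Ke\le CK^{2/3}e+o(e)$, with $C$ independent of $K$. This is false for large $K$. ∎

**Theorem 2.** Under A1–A3, for every $\varepsilon>0$,
$$T^*(M)\le C_\varepsilon M^{-1/3-\varepsilon}.$$
If the system has low degree, then $T^*(M)\le C_\varepsilon M^{-1/6-\varepsilon}$.

*Proof.* Take an optimal transfer with large final time $T$. Its cost is bounded, so it contains an arc of small cost and length at least $T/C$.

Apply Lemma 4 repeatedly, as long as the current length $L$ and cost $F$ satisfy $F\ge L^{-\kappa'}$. During the first $\lceil13/\gamma\rceil$ applications, the length stays above $T^{1-\gamma}$, and each application multiplies the cost by at most $T^{-\gamma/4}$. Since $\kappa'<3$, the process stops within that many applications. Lemma 3 then gives an arc with
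$$L\ge T^{1-\gamma},\qquad|z_k|+|y_k|^2\le CL^{-\kappa'}.$$

From any step of this arc, a connection to $y=0$ costs at most $Cc(x_k,u_k)$ and ends where $\phi\le C_1L^{-2\kappa'}$. There are two cases.

1) If $C_1L^{-2\kappa'}>M$, then $L\le CM^{-1/(2\kappa')}$.

2) Otherwise, each such connection ends in $\Omega_M$. The remaining transfer cost then satisfies $V_k\le Cc(x_k,u_k)$, so $V_{k+1}\le(1-1/C)V_k$ along the arc. Since $V_k\ge M/C$ before the final time, $L\le C\log(1/M)$.

In both cases $T^{1-\gamma}\le CM^{-1/(2\kappa')}$. Choose $\gamma$ small, and take $\kappa=3/2$ in general or $\kappa$ close to $3$ in low degree. ∎

### C. Discussion

*a) Does the sweep solve AC-OCP?* Not in general. From the initial states used in Theorem 1, the sweep stops after at least $M^{-1/2}/C$ steps. By Theorem 2, this exceeds every optimal final time once $M$ is small. The power form systems below also satisfy Assumptions 1–3 of [1], with $\pi=0$ and $\delta=M$, so they are counterexamples to Lemma 2 of that paper. A horizon can be feasible for AC-OCP even though its FH-OCP solution misses $\Omega_M$.

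*b) What can replace the sweep?* One can impose $x_T\in\Omega_M$ at each horizon and compare the resulting costs. Under A1–A3, Theorem 2 shows that horizons up to $C_\varepsilon M^{-1/3-\varepsilon}$ suffice. The statement is asymptotic, and our proof does not give practical constants.

## V. Sharpness of the Exponents

### A. System Description

In this section, numerical subscripts on $y$ and $w$ denote components, and $+$ denotes the next step. Both vehicles are discretized by Euler's method with step $h$:
$$p_x^+=p_x+hv\cos\theta,\qquad p_y^+=p_y+hv\sin\theta.$$
Their running costs are diagonal quadratic forms with positive state weights $q_x,q_y,\dots$ and positive input weights $r_v,r_\omega$ or $r_a,r_\delta$. The terminal cost is any positive definite quadratic form.

*Unicycle.* The inputs are $(v,\omega)$, and $\theta^+=\theta+h\omega$. Set $y=(\tan\theta,p_x)$, $w=y^+-y$ and $z^{(2)}=p_y$. This gives (1) with $r=2$ and $g_2=y_1w_2$.

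*Car-like robot of [1].* The inputs are $(a,\delta)$ with $|\delta|\le\delta_{\max}<\pi/2$. With wheelbase $b$, we have $v^+=v+ha$ and $\theta^+=\theta+hv\tan\delta/b$. Set
$$y=(p_x,\ p_x+hv\cos\theta),\qquad z=(\tan\theta,\ p_x\tan\theta-p_y),$$
$$w_1=y_2^+,\qquad w_2=\frac{\tan\theta^+-\tan\theta}{hv\cos\theta}.$$
The quotient extends smoothly through $v=0$, with linear part $\delta/b$. Direct substitution gives
$$y^+=(y_2,w_1),\qquad g_2=(y_2-y_1)w_2,\qquad g_3=y_2(y_2-y_1)w_2.$$

*Power form.* This is the discrete version of the power form in [18]. Take $y^+=y+w$ in $\mathbb R^2$ and $g_j=y_1^{j-1}w_2$ for $2\le j\le r$. The costs are $c=|\xi|^2+|z|^2$ and $\phi=|y|^2+|z|^2$.

These formulas and their linear parts give A1 and A3. To check A2, let $t=\|\zeta\|>0$.

For the power form and the unicycle, let $y_1$ take the values $0,t,\dots,(r-1)t,0$, and use $w_2=t\alpha_i$ at step $i$. The conditions $\sum_i\alpha_i=0$ and $\sum_ii^{j-1}\alpha_i=\zeta^{(j)}/t^j$ form a Vandermonde system with bounded solution.

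For the car, let $y$ run through $(0,0),(0,t),(t,0),(0,0)$. Use $w_2=0$, then $\zeta^{(3)}/t^2$, and then $\zeta^{(3)}/t^2-\zeta^{(2)}/t$.

For the vehicles we assume that the time step satisfies

$$s_0<4,\quad\text{where}\quad s_0=h^2\sqrt{\frac{q_xq_\theta}{r_vr_\omega}}\ \text{(unicycle)},\qquad s_0=h^2\sqrt{\frac{q_x}{r_a}}\ \text{(car)}.\tag{8}$$

For the power form, put $s_0=1$.

### B. Lower Bounds on the Transfer Time

Let $q$ be the quadratic part of $c_b$. For a loop, define the *excess* $X=q[\xi]+\lambda g_2[\xi]$, with $\lambda>0$ chosen below. Parametrize loops by $\psi=(y_1,w_2)$ for the car and by $\psi=y$ otherwise. Parseval's identity gives
$$X=\frac1{2\pi}\int_{-\pi}^{\pi}\hat\psi(\tau)^*\,\Pi(\tau)\,\hat\psi(\tau)\,d\tau,$$
where $\Pi$ is a Hermitian $2\times2$ matrix. With $s=|e^{i\tau}-1|^2$, its off-diagonal entries have modulus $\lambda\sqrt s/2$. Its diagonal entries are:

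- for the unicycle, $q_\theta+r_\omega s/h^2$ and $q_x+r_vs/h^2$;
- for the car, $q_x+q_vs/h^2+r_as^2/h^4$ and $r_\delta b^2$;
- for the power form, $1+s$ and $1+s$.

Their product is $A_0+A_1s+A_2s^2$ with positive coefficients, and $s_0=\sqrt{A_0/A_2}$. Choose $\lambda^2/4=A_1+2\sqrt{A_0A_2}$, which gives $\lambda=4$ for the power form. Then $\det\Pi=A_2(s-s_0)^2$. By (8), $s=s_0$ at some $\tau_0\in(0,\pi)$, and hence

$$\Pi(\tau)\succeq C^{-1}\operatorname{dist}(\tau,\{\pm\tau_0\})^2\,\mathrm{Id}.\tag{9}$$

The efficient maneuvers are sinusoids of frequency $\tau_0$, as in classical sinusoidal steering [19]. The next lemma measures the cost of confining them to a finite time.

**Lemma 5.** The following hold for the systems above.

(i) A loop of length $L$ and energy $E$ satisfies $\max_k|\xi_k|^4\le CEX$ and $X\ge E/(CL^2)$.

(ii) For large $\ell$ and small $\mu$, there is a loop of length at most $C\ell$ with $|\xi_k|^2\le C\mu/\ell$, $g_2[\xi]=-\mu$, and $G[\xi]=0$ for every odd $G$. Started at $|z|\le C\mu$, it costs at most

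$$\lambda\mu+C(\mu/\ell^2+\mu^2\ell).\tag{10}$$

*Proof.* (i) Split the frequencies according to whether they lie within $t$ of $\pm\tau_0$. Cauchy–Schwarz and (9) give
$$\max_k|\psi_k|\le C\int|\hat\psi|\le C\sqrt{tE}+C\sqrt{X/t}.$$
Minimizing over $t>0$ proves the first inequality. The second follows from $E\le L\max_k|\xi_k|^2$.

(ii) Let $\mathbf v$ be a unit null vector of $\Pi(\tau_0)$, and put $\Psi_k=\varphi(k/\ell)e^{i\tau_0k}\mathbf v$, with $\varphi$ as in Lemma 2. The function $\mathbf v^*\Pi(\tau)\mathbf v$ is smooth and nonnegative and vanishes at $\tau_0$. It is therefore at most $C|e^{i(\tau-\tau_0)}-1|^2$. Hence
$$X(\operatorname{Re}\Psi)+X(\operatorname{Im}\Psi)\le C\sum_k|\varphi((k+1)/\ell)-\varphi(k/\ell)|^2\le C/\ell.$$
The loop $\operatorname{Re}\Psi$ has energy comparable to $\ell$, because $0<\tau_0<\pi$. Thus $-g_2[\xi]=(q[\xi]-X)/\lambda$ is also comparable to $\ell$.

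Scale this loop so that $g_2[\xi]=-\mu/2$, and follow it by its negative. All odd terms cancel, and $c_b[\xi]\le\lambda\mu+C\mu/\ell^2+C\mu^2$. Equation (2) now gives (10). ∎

**Theorem 3.** Let $\varepsilon>0$, and take the costs of Section V-A.

(a) For the unicycle and the car under (8), and for the power form with $r=2,3$,
$$C^{-1}M^{-1/6}\le T^*(M)\le C_\varepsilon M^{-1/6-\varepsilon}.$$

(b) For the power form with any $r\ge4$,
$$C^{-1}M^{-1/3}\le T^*(M)\le C_\varepsilon M^{-1/3-\varepsilon}.$$

*Proof.* The upper bounds follow from Theorem 2. Put $\mu=\sqrt M$.

(a) Let $(y^*,z^*)$ maximize $z^{(2)}$ on $\Omega_M$. Start from $(0,z^*)$ with its $z^{(2)}$ coordinate increased by $\mu$. Use Lemma 5(ii) with $\ell=\lceil\mu^{-1/3}\rceil$, and then (3) to reach $(y^*,z^*)$. This shows that the optimal cost is at most $\lambda\mu+C\mu^{5/3}$.

Take any optimal transfer, with final time $T$, and append a connection to $y=0$. The connection has energy $O(\mu^2)$. The resulting loop has $g_2[\xi]\le-\mu+C\mu^2$, and its energy is comparable to $\mu$. By (2), $c\ge q(\xi)-C|\xi|^3$. Lemma 5(i) and Young's inequality therefore bound the transfer cost below by
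$$\lambda\mu+X-C\mu^2-C\mu(\mu X)^{1/4}\ \ge\ \lambda\mu+X/2-C\mu^{5/3}.$$
Consequently $\mu/(T+n)^2\le CX\le C\mu^{5/3}$, and $T\ge\mu^{-1/3}/C$.

(b) Start with $z^{(2)}=\mu$, $z^{(4)}=-\mu$, and all other coordinates zero. Setting $z^{(2)}$ to zero gives a point of $\Omega_M$. The loop of Lemma 5(ii) reaches this point up to an error $\zeta$ confined to the blocks $j\ge4$, where
$$|\zeta^{(j)}|\le C\ell(\mu/\ell)^{j/2}\le C(\mu/\sqrt\ell)^{j/2}.$$
Correct this error using (3), and take $\ell=\lceil\mu^{-2/3}\rceil$. The optimal cost is then at most $4\mu+C\mu^{4/3}$.

Again close an optimal transfer to a loop of length $T+n$. Summing $y_1^+y_2^+-y_1y_2=w_1y_2^++y_1w_2$ over the loop gives
$$X=\sum(y_1+w_2)^2+\sum(w_1-y_2^+)^2.$$
Let $P=(\sum y_1^4)^{1/2}$. Since $\sum y_1^6\le P^3$,
$$g_4[\xi]=-P^2+\sum y_1^3(y_1+w_2)\le-P^2+P^{3/2}X^{1/2}\le(X^2-P^2)/4.$$

Write $\beta=z_T^{(2)}$. The terminal constraint implies $\beta^2\le2\mu(\mu+z_T^{(4)})$, so $g_4[\xi]\ge\beta^2/(2\mu)-C\mu^4$. With $Y=X+C\mu^2$, we obtain
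$$P\le Y,\qquad|\beta|\le\sqrt\mu\,Y.$$
As $g_2[\xi]=\beta-\mu+O(\mu^2)$, the transfer costs at least
$$X-4g_2[\xi]-C\mu^2\ge4\mu+Y/2-C\mu^2.$$
Hence $Y\le C\mu^{4/3}$ and $|g_2[\xi]|\ge\mu/2$. Since $\sum w_2^2\le C\mu$, two applications of Cauchy–Schwarz give
$$\mu\le C\sum y_1^2\le C\sqrt{T+n}\,P\le C\sqrt{T+n}\,\mu^{4/3}.$$
Thus $T\ge\mu^{-2/3}/C$. ∎

Both exponents come from a balance between waiting and hurrying. Taking $T$ steps costs about $\mu^2T$ in state error. Confining the oscillation to $T$ steps costs $\mu/T^2$, which gives $T\sim M^{-1/6}$. In the power form with $r\ge4$, the oscillation also creates a fourth-order drift whose correction costs $\mu/\sqrt T$, which gives $T\sim M^{-1/3}$. The initial states that attain these exponents lie within $O(\sqrt M)$ of the target.

## VI. Conclusions

Under A1–A3, the worst-case optimal transfer time grows with exponent at most $1/3$, whatever the degree of nonholonomy. The power form attains this exponent for every $r\ge4$. The unicycle and the car, with diagonal weights and condition (8), have exponent $1/6$. The sweep has the larger exponent $1-1/r$.

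The lower bounds use initial states that depend on $M$, so they do not describe the growth from one fixed state. We have not removed the factor $M^{-\varepsilon}$ from the upper bounds. We have also not treated costs with a mixed $\xi$–$z$ Hessian, or systems in which $g$ depends on $z$.
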